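# The Price of Conditioning: Sharp Congenial Privacy for Integer Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who must publish certain statistics exactly can condition a private mechanism on them. Gong and Meng showed that this multiplies the pure privacy budget by a factor $1+\gamma\le 2$, and asked for the best $\gamma$. We study this question for tables of counts, whose invariants combine equalities, inequalities and integrality. For the Double Geometric mechanism under linear equalities and nonnegativity, we find the exact worst-case $\gamma$. It tends to one as the budget shrinks. For smooth noise, with privacy measured by hypothesis testing, the factor of two essentially disappears. We determine the exact worst-case testing guarantee of the discrete Gaussian mechanism under totally unimodular invariants, which include two-way margins with nonnegativity. With Gaussian privacy budget $\mu\le1$, the worst case satisfies $\mu^2/25\le\gamma\le\mu^2/20$, whatever the size of the table. For arbitrary invariants, the worst-case factor is of exact order $1+\min\{G\mu,\sqrt G\}$, where $G$ is a combinatorial step size, and it tends to one as $G\mu\to0$.

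## 1 Privacy on a lattice

### 1.1 Rearranging a mosaic

An agency that publishes a table of counts makes two promises. It tells respondents that no record will noticeably influence the release. It tells users that the entries will be nonnegative whole numbers, and that certain totals will be correct. Noise delivers the first promise and usually breaks the second.

The agency's position is that of a craftsman asked to disguise a mosaic. The tiles can only be moved whole, and each row and column must keep its number of dark tiles. Whether the disguise succeeds depends on the rearrangements that the rules allow. If they are small, the pattern can be blurred gradually. If they are all large, the choice among them may reveal the original. This paper makes that distinction quantitative.

### 1.2 What conditioning is known to cost

Gong and Meng [13] proposed to keep both promises by conditioning a mechanism $M$ on the set $\mathcal S^*$ of admissible outputs. They call the resulting mechanism $M^*$ *congenial*. Their main theorem states that if $M$ is $\epsilon$-differentially private, then for admissible databases $x,x'$ that differ in $k$ records,

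$$P(M^*(x)\in B)\le e^{(1+\gamma)k\epsilon}P(M^*(x')\in B),\tag{1.1}$$

where $\gamma=1$ is always valid. The extra cost comes from the normalizing constant $P(M(x)\in\mathcal S^*)$, which depends on the data.

Later work avoids this cost in two situations. When all invariants are linear equalities, the noise can be confined to a subspace or sublattice, and the normalizing constant does not vary [4, 6, 12]. Such releases may contain negative counts. When outputs are real and $\mathcal S^*$ is convex, a theorem of Gopi, Lee and Liu [14, Theorem 4.1] implies that conditioning continuous Gaussian noise is free. Neither situation covers the contingency table of [13], which needs margins, nonnegativity and integrality together. Nor does the continuous result carry over to the lattice, as Section 4 shows. On the counting side, Leake and Mohammadi Yekta [21] recently proved that lattice point counts of unimodular polytopes are log-concave along lines of margins. That result concerns normalizing constants, whereas a testing guarantee must control every event.

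We treat the three requirements together.

- Theorem 2.3 bounds the power of every test, for every invariant set. Proposition 3.1 shows that for totally unimodular invariants the bound is exact, at every noise level, significance level and $k$.
- Theorem 4.1 determines the order of the worst-case inflation of the Gaussian budget for general invariants.
- Theorem 5.1 gives the best $\gamma$ in (1.1) itself, for the noise used in [13].

### 1.3 The mechanism and its yardsticks

Each record of a database $x$ falls in one of $d$ cells, and $s(x)\in\mathbb Z^d$ is the histogram. Write $\mathtt d(x,x')=k$ when two databases of the same size differ in $k$ records. The invariant set $\mathcal S^*\subseteq\mathbb Z^d$ is nonempty, public and held fixed. We say that $x$ *conforms* if $s(x)\in\mathcal S^*$.

Let $M(x)=s(x)+U$, where the coordinates of $U$ are independent with mass function proportional to $e^{-V(u)}$, for some $V:\mathbb Z\to\mathbb R$. The congenial mechanism $M^*(x)$ has the law of $M(x)$ given $M(x)\in\mathcal S^*$. It is defined whether or not $x$ conforms.

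**Definition 1.1 (smooth noise).** The noise is *$\mu$-smooth* if, for every integer $u$,

$$0\le V(u+1)-2V(u)+V(u-1)\le\mu^2/2 .$$

The leading example is the discrete Gaussian [3], with $V(u)=u^2/(2\sigma^2)$ and $\mu=\sqrt2/\sigma$. Capping the slope of this $V$ at $\epsilon/2$ gives $\mu$-smooth noise that is also $\epsilon$-differentially private.

For a continuous, strictly increasing distribution function $H$, and mass functions $P,Q$ with a common support, put

$$D_H(Q,P)=\sup_{B:\,0<P(B)<1}\left\{H^{-1}(Q(B))-H^{-1}(P(B))\right\},$$

with value zero if there is no such $B$. This quantity obeys the triangle inequality. We write $D_H(x,x')$ when $Q$ and $P$ are the laws of $M^*(x)$ and $M^*(x')$. Statement (1.1) has the same form, with the logarithm in place of $H^{-1}$.

Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions. The bound $D_\Phi\le m$ is the $m$-Gaussian differential privacy of Dong, Roth and Su [7]. Unconstrained continuous Gaussian noise of scale $\sigma$ has worst-case parameter $k\mu$ over $k$-neighbors, and this is our benchmark.

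The exact yardstick on the lattice turns out to be

$$\Psi_m(t)=\frac{\sum_{n\ge1}\varphi\left(m(n-\tfrac12)-t\right)}{\sum_{n\in\mathbb Z}\varphi\left(m(n-\tfrac12)-t\right)} .$$

This is the chance that a discrete Gaussian on $m(\mathbb Z+\frac12)$, with center $t$ and unit scale, is positive. It increases continuously and strictly from $0$ to $1$, and tends to $\Phi$ as $m\to0$.

### 1.4 Reading privacy from the likelihood ratio

For two unit Gaussians at distance $m$, changing the hypothesis shifts the log likelihood ratio by $m^2$. A one-sided version of this property is enough to control all tests.

**Lemma 1.2.** *Let $P,Q$ be positive mass functions on a countable set, let $L=\log(Q/P)$, and let $m>0$. Suppose that*

$$Q(L>t+m^2)\le P(L>t)\quad\text{for all }t\in\mathbb R.\tag{1.2}$$

*Then $D_{\Psi_m}(Q,P)\le m$ and $D_\Phi(Q,P)\le2m$. If $m\le1$, then also $D_\Phi(Q,P)\le m(1+m^2/20)$.*

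*Proof.* Assume $P\ne Q$. Let $\ell$ be the decreasing rearrangement of $L$ under $P$, so that $\ell(u)>t$ exactly when $u<P(L>t)$. Set $F(\alpha)=\int_0^\alpha e^{\ell(u)}du$. The Neyman–Pearson lemma gives $Q(B)\le F(P(B))$, with equality for $B=\{L>t\}$. The function $F$ is a concave increasing bijection of $[0,1]$, and $F(\alpha)>\alpha$ on $(0,1)$.

If $\ell(u)>t+m^2$, then $F(u)<Q(L>t+m^2)\le P(L>t)$, so $\ell(F(u))>t$. Hence

$$\ell(F(u))\ge\ell(u)-m^2 .$$

We now iterate $F$, as in the construction of canonical noise by Awan and Vadhan [2]. Fix $\alpha_0\in(0,1)$, and for $n\in\mathbb Z$ let $\alpha_n=F^{\circ n}(\alpha_0)$ and $p_n=\alpha_{n+1}-\alpha_n$. Then $(p_n)$ is a positive mass function with $\sum_{n<0}p_n=\alpha_0$. With $J=(\alpha_{n-1},\alpha_n)$,

$$p_{n-1}=\int_J1,\qquad p_n=\int_Je^{\ell},\qquad p_{n+1}=\int_Je^{\ell+\ell\circ F}\ge e^{-m^2}\int_Je^{2\ell}.$$

By Cauchy–Schwarz, $p_{n-1}p_{n+1}\ge e^{-m^2}p_n^2$.

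Let $(r_n)$ be any positive mass function with

$$r_{n-1}r_{n+1}\le e^{-m^2}r_n^2\ \text{ for all }n,\qquad\sum_{n<0}r_n=\alpha_0.\tag{1.3}$$

The sequence $p_n/r_n$ is log-convex. It is therefore at least $p_0/r_0$ either for all $n<0$ or for all $n\ge0$. Both mass functions give the same weight to each of these half-lines, so $p_0\le r_0$. Thus $F(\alpha_0)\le\sum_{n\le0}r_n$.

Take $r_n\propto\varphi(m(n+\frac12)+t)$. Then (1.3) holds with $\alpha_0=\Psi_m(t)$, and $\sum_{n\le0}r_n=\Psi_m(t+m)$. This proves the first claim.

Next take $r_n=\Phi(t+(n+1)w)-\Phi(t+nw)$ and $\alpha_0=\Phi(t)$. Appendix A verifies (1.3) for $w=2m$, and for $w=m(1+m^2/20)$ when $m\le1$. In both cases $F(\Phi(t))\le\Phi(t+w)$. ∎

## 2 Conditioning at almost no cost

### 2.1 Invariants and their step size

**Definition 2.1.** Let $G$ be a positive integer. The set $\mathcal S^*$ has *step size at most $G$* if every $\delta\in\mathcal S^*-\mathcal S^*$ is a finite sum of integer vectors, called *pieces*, with the following properties.

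1. Each entry of a piece has absolute value at most $G$. It is zero or has the same sign as the corresponding entry of $\delta$.
2. Whenever $y$ and $y+\delta$ lie in $\mathcal S^*$, so does $y$ plus the sum of any subcollection of the pieces.

We fix one decomposition for each $\delta$. If $y,z\in\mathcal S^*$ and $W$ is a subsum for $z-y$, then $y+W$ and $z-W$ both lie in $\mathcal S^*$.

Every finite set has finite step size, since $\delta$ can serve as its own piece. Much more is true of linear invariants,

$$\mathcal S^*=\{y\in\mathbb Z^d:\ b\le Ay\le b',\ \ c\le y\le c'\},$$

where $A$ is an integer matrix and the bounds may coincide or be infinite. The vector $(\delta,A\delta)$ is a sign-compatible sum of elements of the Graver basis of $[A,-I]$; see [23]. The first $d$ coordinates of these elements serve as pieces. Two standard facts then bound $G$.

- If $A$ is totally unimodular, the Graver elements have entries in $\{0,\pm1\}$ [23], so $G=1$. This holds when the rows of $A$ are the indicators of sets from two laminar families [9]. Examples are the rows and columns of a table, or a geographic hierarchy together with a demographic one.
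- If $A$ has $p$ rows with entries bounded by $\Delta\ge1$, the Graver elements have $\ell_1$ norm at most $(2p\Delta+1)^p$ [10]. So $G$ is bounded independently of $d$.

### 2.2 An exchange inequality

We need a tool of the four functions type of Ahlswede and Daykin [1]. Halikias, Klartag and Slomka [15], extending Klartag and Lehec [20], proved the following inequality under a monotonicity condition on $R$. The proof below combines their doubling computation [15, (5)] with the squaring idea of Csikvári and Imolay [5, Section 5], which is also used in [21].

**Lemma 2.2.** *Let $R:\mathbb Z^d\to\mathbb Z^d$ be any map, and let $f_1,\dots,f_4\ge0$ be summable functions on $\mathbb Z^d$ such that*

$$f_1(y)f_2(z)\le f_3\big(y+R(z-y)\big)\,f_4\big(z-R(z-y)\big)\quad\text{for all }y,z.\tag{2.1}$$

*Then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.*

*Proof.* By truncation, it suffices to treat $f_1,f_2$ supported on at most $N$ points each. Let $C$ be the least constant such that $\sum f_1\sum f_2\le C\sum f_3\sum f_4$ for all such quadruples satisfying (2.1). Clearly $C\le N^2$.

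Given a quadruple and $h\in\mathbb Z^d$, define

$$F_1(y)=f_1(y)f_2(h-y),\quad F_3(y)=f_3(y)f_4(h-y),$$

and let $F_2(y)=F_1(h-y)$ and $F_4(y)=F_3(h-y)$. The pairs $(y,z)$ and $(h-z,h-y)$ have the same difference. Multiplying (2.1) at these two pairs shows that $F_1,\dots,F_4$ satisfy (2.1). They also satisfy the support condition.

Since $\sum F_1=\sum F_2$ and $\sum F_3=\sum F_4$, we get $\sum F_1\le\sqrt C\sum F_3$. Summing over $h$ gives $\sum f_1\sum f_2\le\sqrt C\sum f_3\sum f_4$. Hence $C\le\sqrt C$, and so $C\le1$. ∎

### 2.3 The guarantee

**Theorem 2.3.** *Let the noise be $\mu$-smooth, let $\mathcal S^*$ have step size at most $G$, and put $m=\sqrt G\mu$.*

*(a) For all databases with $\mathtt d(x,x')=k$,*

$$D_{\Psi_m}(x,x')\le km\qquad\text{and}\qquad D_\Phi(x,x')\le2km .$$

*If $m\le1$, then $D_\Phi(x,x')\le(1+m^2/20)\,km$.*

*(b) Suppose that $\mathcal S^*$ is defined by linear equalities and cell bounds. Let $x,x'$ conform and differ by a swap, meaning that $s(x)-s(x')$ has four nonzero entries, each $\pm1$. Then (a) holds with $k$ replaced by $1$ and $m$ replaced by $\sqrt2\,m$.*

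*Proof.* By the triangle inequality, it is enough to prove (a) for $k=1$. Put $s=s(x')$ and $v=s(x)-s(x')$, and assume $v\neq0$. Then $v\in\{0,\pm1\}^d$, and its support $E$ has two elements in case (a) and four in case (b).

Let $P$ and $Q$ be the laws of $M^*(x')$ and $M^*(x)$, extended by zero outside $\mathcal S^*$. Set $\lambda=G|E|\mu^2/2$. By Lemma 1.2, it suffices to show that

$$Q(L>t+\lambda)\le P(L>t).\tag{2.2}$$

As in Holley's inequality [17], we obtain this stochastic comparison from a pointwise exchange.

*Choosing the exchange.* Fix $\delta\in\mathcal S^*-\mathcal S^*$. Call $i\in E$ *active* if $v_i\delta_i\ge1$, and let $a$ be the number of active coordinates.

If $a\le3$, choose a minimal collection of pieces of $\delta$ whose supports cover the active coordinates, and let $W=W(\delta)$ be their sum. By minimality, each of the $n$ chosen pieces has an active coordinate to itself. The number of incidences between chosen pieces and active coordinates is thus at most $n+n(a-n)$. This is at most $2$ if $a\le2$, and at most $4$ if $a=3$.

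If $a=4$, we are in case (b), and we take $W=v$. Adding or subtracting $v$ preserves the equalities. The cell bounds are preserved in the exchange below because each $v_i$ lies between $0$ and $\delta_i$.

In all cases $W$ has three properties.

1. If $y,z\in\mathcal S^*$ and $z-y=\delta$, then $y+W$ and $z-W$ lie in $\mathcal S^*$.
2. For every $i$, the entry $W_i$ lies between $v_i$ and $\delta_i$.
3. $\sum_{i\in E}(v_iW_i)_+\le G|E|$.

For the second property, note that $W_i$ always lies between $0$ and $\delta_i$, and that $v_iW_i\ge1$ when $i$ is active. The third follows from the incidence count when $a\le3$, since inactive coordinates contribute nothing. It is immediate when $W=v$.

*The exchange does not lower the joint mass.* Let $y,z\in\mathcal S^*$ and $W=W(z-y)$. By property 2, the numbers $z_i-W_i$ and $y_i+W_i-v_i$ lie between $y_i$ and $z_i-v_i$. The two pairs also have the same sum. Convexity of $V$ gives

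$$V(z_i-W_i-s_i)+V(y_i+W_i-v_i-s_i)\le V(y_i-s_i)+V(z_i-v_i-s_i).$$

Sum over $i$ and use property 1. The normalizing constants are the same on both sides, so

$$P(y)Q(z)\le P(z-W)\,Q(y+W).\tag{2.3}$$

*The exchange lowers $L$ by at most $\lambda$.* On $\mathcal S^*$,

$$L(z)=\text{constant}+\sum_{i\in E}\big[V(z_i-s_i)-V(z_i-s_i-v_i)\big].$$

The $i$th term is nondecreasing in $v_iz_i$, and rises by at most $\mu^2/2$ per unit. Property 3 then gives $L(z-W)\ge L(z)-\lambda$.

Together with (2.3), this verifies (2.1) for

$$f_1=P,\quad f_2=Q\,\mathbf 1(L>t+\lambda),\quad f_3=P\,\mathbf 1(L>t),\quad f_4=Q,$$

with $R(\delta)=\delta-W(\delta)$ on $\mathcal S^*-\mathcal S^*$ and $R=0$ elsewhere. Lemma 2.2 yields (2.2). ∎

The bounds involve neither the number of cells nor the chance that the unconstrained release is admissible. That chance may be exponentially small.

## 3 Contingency tables with invariants

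The example in [13] is a $2\times23$ table of sex by age. Its entries are nonnegative, and the total, female and voting-age populations are fixed. These sets form two laminar families, so $G=1$.

Take discrete Gaussian noise with $\sigma=4$, so that $\mu^2=1/8$. By Theorem 2.3(a), the conditioned mechanism exceeds the benchmark $k\mu$ by at most $0.625\%$. For a swap of two records, part (b) gives $D_\Phi\le0.507$, well below $2\mu\approx0.707$.

For every totally unimodular system, Theorem 2.3 says that

$$P(M^*(x)\in B)\le\Psi_\mu\Big(\Psi_\mu^{-1}\big(P(M^*(x')\in B)\big)+k\mu\Big).\tag{3.1}$$

This is the analogue of (1.1) with $\gamma=0$. It cannot be improved at any point.

**Proposition 3.1.** *Use discrete Gaussian noise, and fix $\mu>0$, $k\ge1$ and $t\in\mathbb R$. There is a sequence of totally unimodular invariants, conforming $k$-neighbors and events along which*

$$P(M^*(x')\in B)\to\Psi_\mu(t),\qquad P(M^*(x)\in B)\to\Psi_\mu(t+k\mu).$$

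*Proof.* Write $t=\mu(\frac12-n_0)-\lambda/\mu$ with $n_0\in\mathbb Z$ and $\lambda>0$. Let $\kappa=e^{-\mu^2/2}$, define $\beta\in(0,1)$ by $\kappa(1-\beta)/\beta=e^\lambda$, and put $J=\lfloor\beta q\rfloor$ for a large integer $q$. Consider nonnegative cells subject to

$$y_1+y_2=2q,\qquad z_l+z_l'=1\quad(1\le l\le q),\qquad y_1+\sum_lz_l\le q+J .$$

The constrained sets form a partition and one further set, so the system is totally unimodular. Let both databases have all $z_l=0$, and let $y_1=q+j$, with $j=0$ for $x'$ and $j=k$ for $x$.

In the release, $n=y_1-q$ ranges over $|n|\le q$ with mass proportional to

$$e^{-\mu^2(n-j)^2/2}\sum_{i\ge n}\frac{b_{J-i}}{b_J},\qquad b_i=\binom qi\kappa^i .$$

As $q\to\infty$, we have $b_{J-i}/b_J\to e^{-\lambda i}$. Log-concavity bounds this ratio by $(b_{J-1}/b_J)^i$ for every integer $i$. By dominated convergence, the law of $n$ tends to the law with mass proportional to $e^{-\mu^2(n-j)^2/2-\lambda n}$. Under that law, $B=\{n\ge n_0\}$ has probability $\Psi_\mu(t+j\mu)$. ∎

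## 4 Convexity alone does not protect integers

For general invariants, Theorem 2.3 pays a factor of order $\sqrt G$. We now show that this factor is necessary when the noise is small, and that it fades as the noise grows.

Use discrete Gaussian noise with $\sigma=\sqrt2/\mu$. Let $\gamma(G,\mu)$ be the least $\gamma$ such that

$$D_\Phi(x,x')\le(1+\gamma)k\mu$$

for all $d$ and $k$, all $\mathcal S^*$ of step size at most $G$, and all conforming $k$-neighbors.

**Theorem 4.1.** *Put $r=G\mu$.*

*(a) If $r\le1$, then*

$$\frac{r^2}{25}\le\gamma(G,\mu)\le\frac{r^2}{4}\Big(6+\log\frac1r\Big).$$

*If also $G=1$, the upper bound improves to $r^2/20$.*

*(b) There is an absolute constant $c>0$ such that, for $r\ge1$,*

$$c\min\{r,\sqrt G\}\le1+\gamma(G,\mu)\le\tfrac52\min\{r,\sqrt G\}.$$

*The lower bound in (b) already holds for linear equalities with nonnegativity.*

*Proof.* Theorem 2.3 gives the improvement for $G=1$ and the bound $1+\gamma\le2\sqrt G$. Appendix B proves the remaining upper bounds.

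For the lower bound in (a), take

$$\mathcal S^*=\{y\in\mathbb Z^2_{\ge0}:\ y_1+y_2=2qG,\ \ G\text{ divides }y_1\},$$

and the $G$-neighbors with $y_1=qG$ and $y_1=(q+1)G$. As $q\to\infty$, the probabilities of $\{y_1>qG\}$ tend to $(1\mp\Theta^{-1})/2$, where $\Theta=\sum_{n\in\mathbb Z}e^{-r^2n^2/2}$. Hence $w=(1+\gamma)r$ must satisfy $2\Phi(w/2)-1\ge\Theta^{-1}$. Poisson summation gives, for $r\le1$,

$$\frac{\sqrt{2\pi}}{\Theta}=\frac r{1+2\sum_{j\ge1}e^{-2\pi^2j^2/r^2}}>r\Big(1-\frac{r^2}{600}\Big).$$

On the other hand, $\sqrt{2\pi}\,(2\Phi(w/2)-1)\le w-w^3/24+w^5/640$. At $w=r(1+r^2/25)$ the right side is at most $r(1-r^2/600)$. Therefore $\gamma\ge r^2/25$.

For the lower bound in (b), take nonnegative cells $y_1,y_2,z_0,\dots,z_{q+1}$ subject to

$$y_1+y_2=G,\qquad\sum_lz_l=1,\qquad y_1=z_1+G\sum_{l\ge2}z_l .$$

This set has $\ell_\infty$ diameter $G$, so its step size is at most $G$. Its points with $z_0=1$ and with $z_1=1$ are the histograms of $2$-neighbors $x'$ and $x$. Let $B$ consist of the other $q$ points. The odds of $B$ under $x'$ and under $x$ are

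$$\frac{q\,e^{-(G^2+1)\mu^2/2}}{1+e^{-\mu^2}}\qquad\text{and}\qquad\frac{q\,e^{-((G-1)^2+1)\mu^2/2}}{1+e^{-\mu^2}} .$$

Their logarithms differ by $\eta=(G-\frac12)\mu^2$. Choose $q$ so that the first logarithm, $\ell$, lies in $[0,\log2]$.

The function $\omega(u)=\Phi^{-1}(1/(1+e^{-u}))$ has a positive continuous derivative, and $\omega(u)\sim\sqrt{2u}$ as $u\to\infty$. Hence, for an absolute constant $c_0>0$,

$$2\mu(1+\gamma)\ge\omega(\ell+\eta)-\omega(\ell)\ge c_0\min\{\eta,\sqrt\eta\}.$$

Since $\eta\ge G\mu^2/2$, the claim follows. ∎

Conditioning on the integer points of a polytope can thus inflate the Gaussian budget without bound, although conditioning continuous noise on the polytope itself is free. Once $\sigma$ is large compared with the step size, the inflation is negligible for every invariant set, convex or not.

## 5 Discussion

### 5.1 The best $\gamma$ for pure privacy

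One may ask whether similar savings are available in (1.1) itself. The Double Geometric mechanism has noise mass proportional to $a^{|u|}$. Changing one record moves the histogram by at most $2$ in $\ell_1$ norm, so $a=e^{-\epsilon/2}$ gives $\epsilon$-differential privacy. Holohan et al. [18] studied the cost of renormalizing scalar Laplace noise on an interval. The following result gives the exact cost for tables.

**Theorem 5.1.** *Use this mechanism, and let $\mathcal S^*=\{y\in\mathbb Z_{\ge0}^d:Ay=b\}$. Then (1.1) holds for all conforming $k$-neighbors with*

$$\gamma=\frac1{k\epsilon}\log\left(e^{(k-1)\epsilon}+1-e^{-\epsilon}\right)<1 .$$

*For every $k$ and $\epsilon$, no smaller value is valid for all such $\mathcal S^*$.*

*Proof.* Let $s=s(x)$, $v=s(x')-s\ne0$ and $m=\|v\|_1\le2k$. Put $Z(\theta)=\sum_{y\in\mathcal S^*}a^{\|y-\theta\|_1}$. The ratio of the masses of $M^*(x)$ and $M^*(x')$ is at most $a^{-m}Z(s+v)/Z(s)$, with equality at $y=s$. It suffices to prove

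$$Z(s+v)\le(a^{2-m}+1-a^2)\,Z(s).\tag{5.1}$$

The vector $v$ has entries of both signs, and $Av=0$. So $\mathcal S^*$ splits into maximal progressions $y,y+v,\dots,y+nv$. Fix one, and put $w_j=a^{\|y+jv-s\|_1}$. It contributes $\sum_{j=0}^nw_j$ to $Z(s)$ and $\sum_{j=-1}^{n-1}w_j$ to $Z(s+v)$.

By maximality, $y_i\le v_i-1$ for some $i$. For this $i$ we have $v_i\ge1$ and $u:=y_i-s_i\le v_i-1$, whence $|u-v_i|-|u|\ge2-v_i$. The triangle inequality in the other coordinates gives $w_{-1}\le a^{2-m}w_0$. Also $w_{j+1}\ge a^mw_j$ for every $j$. Writing $\Sigma=\sum_{j=0}^{n-1}w_j$, we obtain

$$w_{-1}+\Sigma\le a^{2-m}(w_0+a^m\Sigma)+(1-a^2)\Sigma\le(a^{2-m}+1-a^2)\sum_{j=0}^nw_j .$$

Summing over progressions proves (5.1).

For sharpness, take cells $z_0,\dots,z_q$ with sum $t$. Add $k-1$ cells constrained to equal $t$, and $k$ cells constrained to equal $N-t$. Let $s$ be the point with $t=0$, and $s+v$ the point with $z_0=t=1$. These are histograms of $k$-neighbors, and $m=2k$.

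Under $x$, a point has mass proportional to $a^{mt}$. As $N\to\infty$, the $z_l$ become independent geometric variables with $P(z_l\ge1)=a^m$. As $q\to\infty$, the event $t\ge1$ has probability tending to one. On that event, $\|y-s-v\|_1-\|y-s\|_1$ equals $-m$ if $z_0\ge1$, and $2-m$ otherwise. Hence

$$Z(s+v)/Z(s)\to a^{-m}a^m+a^{2-m}(1-a^m)=a^{2-m}+1-a^2 .\qquad∎$$

For $k=1$ the exact loss is $\log(2e^\epsilon-1)$, and the extremal invariants are just a total and nonnegativity. For every $k$, the best $\gamma$ tends to $1$ as $\epsilon\to0$. So the factor of two cannot be lowered uniformly over pure mechanisms. By contrast, $\gamma(G,\mu)\to0$ as $\mu\to0$ for every $G$.

### 5.2 Other accounts of privacy

The shift inequality also controls Rényi divergences. From (1.2), for $j\ge0$,

$$E_Pe^{(j+1)L}=E_Qe^{jL}\le e^{jm^2}E_Pe^{jL}.$$

By induction, the divergence of each integer order $\alpha\ge2$ is at most $\alpha m^2/2$. For one changed record and totally unimodular invariants this is $\alpha\mu^2/2$, the same guarantee as the unconstrained discrete Gaussian [3].

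As in [4, 13], all our statements compare databases under fixed public invariants. They do not limit what the invariants themselves disclose.

### 5.3 Future directions

Theorem 4.1(a) leaves a logarithmic gap in the second-order term when $G\ge2$, and we do not know the exact testing curve in that case. Our results are confined to histograms with independent additive noise, and it would be useful to allow correlated noise. They also assume exact sampling from the conditional law. A Markov chain stopped after finitely many steps needs its own analysis.

## Appendix A. The Gaussian comparison sequences

Let $g(t)=\int_0^w\varphi(t+u)\,du$. To complete Lemma 1.2, we must show that $g(t-w)g(t+w)\le e^{-m^2}g(t)^2$ for the two stated values of $w$.

*The case $w=2m$.* Write $g(t+w)g(t-w)$ and $g(t)^2$ as integrals over $(u,u')\in[0,w]^2$, and fix $u+u'$. The difference $z=u-u'$ ranges over an interval $[-l,l]$ with $l\le w$. Up to a common factor, the two integrands are $e^{-(z+2w)^2/4}$ and $e^{-z^2/4}$. The claim follows from

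$$\int_{-l}^le^{-(z+2w)^2/4}dz\le\int_0^{2l}e^{-(z+w)^2/4}dz\le e^{-w^2/4}\int_{-l}^le^{-z^2/4}dz .$$

*The case $w=m(1+m^2/20)$, $m\le1$.* We have $(\log g)''(t)=-1+\operatorname{Var}(u)$, where $u$ has density proportional to $\varphi(t+u)$ on $[0,w]$. Compare this density with the density proportional to $e^{\lambda u}$ on $[0,w]$ that has the same mean. Their ratio is log-concave, so the first exceeds the second exactly on an interval. By the crossing criterion of [11], the first has no larger variance. The second has variance

$$\frac1{\lambda^2}-\frac{w^2}{4\sinh^2(\lambda w/2)}\le\frac{w^2}{12},$$

by the inequality $\sinh^{-2}z\ge z^{-2}-\frac13$. For $\lambda=0$ the variance is $w^2/12$.

The second difference of $\log g$ at spacing $w$ is therefore at most $-w^2(1-w^2/12)$. With $c=m^2$, the required inequality $w^2(1-w^2/12)\ge m^2$ reads

$$\frac1{10}+\frac c{400}\ge\frac{(1+c/20)^4}{12}.$$

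It holds at $c=0$ and $c=1$, and hence on $[0,1]$ by convexity of the right side.

## Appendix B. Upper bounds for general invariants

Put $\tau=\max\{r,1\}$, $\rho=\min\{r,1\}$ and

$$\Gamma=1+\frac{\rho^2}4\Big(6+\log\frac1\rho\Big).$$

We prove that $D_\Phi(x,x')\le\tau\Gamma\mu$ for all $1$-neighbors, conforming or not. By the triangle inequality, this gives the upper bound in Theorem 4.1(a), and the bound $\frac52r$ in (b).

Let $v=s(x)-s(x')=e_i-e_j$. For $\theta\in\mathbb R^d$, let $Y$ have mass function $\nu_\theta(y)\propto e^{-\|y-\theta\|^2/(2\sigma^2)}$ on $\mathcal S^*$. Define

$$T(y)=\frac{y_i-y_j}{\sqrt2\,\sigma\tau},\qquad I(p)=\varphi(\Phi^{-1}(p)).$$

We will show that, for every $\theta$ and every $B$ with $0<\nu_\theta(B)<1$,

$$\operatorname{Cov}\big(\mathbf 1(Y\in B),T(Y)\big)\le\Gamma\,I(\nu_\theta(B)).\tag{B.1}$$

The derivative of $\nu_\theta(B)$ in the direction $v$ is $\mu\tau$ times this covariance. So (B.1) bounds the derivative of $\Phi^{-1}(\nu_\theta(B))$ by $\tau\Gamma\mu$, and integrating from $s(x')$ to $s(x)$ finishes the proof. For continuous Gaussians on convex sets, the analogue of (B.1) with $\Gamma=1$ follows from Hargé's inequality [16].

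**Step 1: a balanced exchange.** Any finite list of vectors in $[0,G]^2$ has a signed sum in $[-G,G]^2$. To see this, suppose that at least three vectors remain. If two are comparable coordinatewise, replace them by the larger minus the smaller. Otherwise take three, $a,b,c$, with increasing first and decreasing second coordinates, and replace them by $a-b+c$. In either case the new vector lies in $[0,G]^2$. When at most two vectors remain, take the single vector or the difference of the two.

Apply this to the absolute values of coordinates $i,j$ of the pieces of $\delta$. Let $R(\delta)$ be the sum of the pieces that receive a plus sign, and put $\delta'=2R(\delta)-\delta$. Then $|\delta_l'|\le|\delta_l|$ for all $l$, and $|\delta_i'|,|\delta_j'|\le G$. Since $2G^2/(\sigma\tau)^2=\rho^2$ and $\tau\ge1$, we have $T(\delta')^2\le\rho^2$ and

$$\frac{\|\delta\|^2-\|\delta'\|^2}{\sigma^2}\ge\frac{\delta_i^2+\delta_j^2-\delta_i'^2-\delta_j'^2}{\sigma^2\tau^2}\ge T(\delta)^2-\rho^2.\tag{B.2}$$

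**Step 2: near log-concavity after smoothing.** For $h\ge0$, let $X_h=T(Y)+\sqrt h\,Z$, where $Z$ is an independent standard normal. For $h>0$, let $f_h$ and $F_h$ be its density and distribution function. Put

$$w_t(y)=\nu_\theta(y)\exp\Big\{-\frac{(t-T(y))^2}{2h}+\frac{t^2}{2(1+h)}\Big\},\qquad\Delta_h=\frac{\rho^2}4\Big(1+\frac1h\Big).$$

Take $y,z\in\mathcal S^*$, with $\delta=z-y$ and $R=R(\delta)$. Take real $t_0,t_1$, with midpoint $\bar t$ and difference $D=t_1-t_0$. The parallelogram identity gives

$$4\log\frac{w_{\bar t}(y+R)\,w_{\bar t}(z-R)}{w_{t_0}(y)\,w_{t_1}(z)}=\frac{\|\delta\|^2-\|\delta'\|^2}{\sigma^2}+\frac{(D-T(\delta))^2-T(\delta')^2}h-\frac{D^2}{1+h}.$$

By Step 1 and the inequality $u^2+(D-u)^2/h\ge D^2/(1+h)$, the right side is at least $-4\Delta_h$. Lemma 2.2 now shows that the continuous function $\psi(t)=-\log\sum_yw_t(y)$ satisfies

$$\psi(\bar t)\le\tfrac12\big(\psi(t_0)+\psi(t_1)+\Delta_h\big).$$

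We use the stability argument for approximately convex functions [19, 22]. On a compact interval, let $C$ be the largest excess of $\psi$ over its chord. Apply the last display with $\bar t$ a maximizer and $t_0$ the nearer endpoint. This gives $C\le(C+\Delta_h)/2$, so $C\le\Delta_h$. The convex envelope of $\psi$ therefore lies between $\psi-\Delta_h$ and $\psi$. Taking a supporting line of the envelope, we find for each $t$ a slope $\lambda$ with

$$\psi(u)\ge\psi(t)-\Delta_h+\lambda(u-t)\quad\text{for all }u.\tag{B.3}$$

**Step 3: an isoperimetric inequality.** Up to a constant factor, $f_h(u)$ equals $\exp\{-\psi(u)-u^2/(2(1+h))\}$. Thus (B.3) says that, for some real $\zeta$,

$$f_h(u)\le e^{\Delta_h}f_h(t)\,\frac{\varphi\big(\zeta+(u-t)/\sqrt{1+h}\big)}{\varphi(\zeta)}\quad\text{for all }u .$$

Put $\Lambda=e^{\Delta_h}\sqrt{1+h}\,f_h(t)$. Integrating on each side of $t$ gives

$$F_h(t)\le\Lambda\frac{\Phi(\zeta)}{\varphi(\zeta)},\qquad1-F_h(t)\le\Lambda\frac{\Phi(-\zeta)}{\varphi(\zeta)}.$$

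The ratio $\Phi/\varphi$ is increasing. Use the first inequality if $\zeta\le\Phi^{-1}(F_h(t))$, and the second otherwise. Either way $\Lambda\ge I(F_h(t))$, that is,

$$f_h(t)\ge\frac{e^{-\Delta_h}}{\sqrt{1+h}}\,I(F_h(t)).\tag{B.4}$$

This is a perturbed one-dimensional form of the Bakry–Ledoux inequality [8].

**Step 4: removing the smoothing.** For $p\in(0,1)$, define

$$K_h(p)=\min_t\{E(X_h-t)_++pt\}-p\,ET(Y).$$

If $\nu_\theta(B)=p$, the covariance in (B.1) is at most $K_0(p)$, because $\mathbf 1(Y\in B)(X_0-t)\le(X_0-t)_+$. Also $|K_h-K_0|\le\sqrt h$.

For $h>0$, the minimizer $t_h$ satisfies $F_h(t_h)=1-p$. Differentiating, with the heat equation for the first identity, we get

$$\partial_hK_h(p)=\tfrac12f_h(t_h),\qquad\partial_p^2K_h(p)=-\frac1{f_h(t_h)} .$$

Since $I''=-1/I$ and $I(1-p)=I(p)$, inequality (B.4) shows that $K_1-\sqrt2e^{\Delta_1}I$ is convex in $p$. It tends to zero at both endpoints, so it is nonpositive. Integrating $\partial_hK_h$ over $(0,1]$ and using (B.4) again,

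$$\frac{K_0(p)}{I(p)}\le\sqrt2\,e^{\Delta_1}-\int_0^1\frac{e^{-\Delta_h}}{2\sqrt{1+h}}\,dh\le1+\sqrt2\,(e^{\rho^2/2}-1)+\frac12\int_0^1\min\{1,\Delta_h\}\,dh .$$

Because $\rho\le1$, the middle term is at most $\rho^2$. The last term is at most $\frac{\rho^2}4\big(1+\log\frac2\rho\big)$. The whole right side is thus at most $\Gamma$, which proves (B.1). ∎
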